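# Asynchronous Network Newton Needs Its Stepsize Scaling, but Exact Newton Does Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the asynchronous network Newton method, a randomly activated agent moves along a truncated Newton direction, with a stepsize inversely proportional to its activation probability. This scaling has no effect on the fixed point, and it is unnecessary for quadratic objectives. In this work, we ask whether it can be removed in general, and we show that it cannot. We construct a smooth, strongly convex problem with vector variables and fixed activation probabilities, on which the expected error grows exponentially for every sufficiently small common stepsize. The cause is the truncation: with the exact Newton direction, linear convergence holds for arbitrary probabilities and uncoordinated small stepsizes. We also show that a rough scaling suffices. In every dimension, the truncated method converges linearly if the scaling is correct across each edge to within a factor less than $17+12\sqrt2\approx34$.

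**Index Terms:** Asynchronous algorithms, distributed optimization, Newton's method, uncoordinated stepsizes.

## I. Introduction

Agents that cooperate to minimize a sum of private objective functions rarely run at the same speed. Asynchronous algorithms let each agent update when its own clock ticks. Some coordination returns, however, if the stepsizes must be matched to the clock rates, which may be unknown or hard to measure.

The asynchronous network Newton method of Mansoori and Wei [1] has this requirement. An agent that is active with probability $p_i$ uses the stepsize $\varepsilon/p_i$, so that the expected update is a synchronous one. The experiments in [1] also run the method without this scaling, a variant that their analysis does not cover. In this paper, we determine whether the scaling is needed by the algorithm or only by its analysis.

### A. Related Work

Network Newton was introduced by Mokhtari, Ling and Ribeiro [2], who approximate the Hessian inverse by a truncated series. Its asynchronous version was analyzed for equal probabilities in [3], and for unequal probabilities with exact scaling in [1]. These are the results closest to ours. Among other asynchronous second order methods, [4] lets the number of working agents increase over time, and [5] establishes local convergence under packet losses.

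More is known about first order methods. Inverse probability scaling appears in ARock [6]. In asynchronous stochastic gradient descent, rescaling gives slow workers their proper weight in the objective [7]. No such bias arises here, so only stability is at stake. The authors in [8] allow uncoordinated stepsizes in gradient tracking. The authors in [9] prove that decentralized gradient descent solves our penalized problem under total asynchrony, using a maximum norm contraction as in [10]. These results suggest that a small enough stepsize should make the clock rates irrelevant.

Our proofs borrow several ideas. Weighting a Lyapunov function by inverse probabilities is standard [11], and a divergence is used to globalize Newton's method in [12]. Building an objective around a prescribed symmetric trajectory follows [13]. To make the trajectory attracting, we use high-gain feedback [14], the Fisher–Fuller theorem [15], [16], and small fast rotations in extra coordinates, in the spirit of Nash [17].

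### B. Our Contribution

Our main result, Theorem V.8, shows that the method of [1] can diverge without its scaling. The example satisfies the assumptions of [1] in their multidimensional form. Activations are independent, the probabilities are constant, and there are no delays. Neither small nor diminishing stepsizes restore convergence.

Two positive results locate the cause. Theorem IV.1 shows that failure requires a large mismatch between neighbors. The tolerated factor does not depend on the graph, the dimension or the condition number. Theorem IV.2 shows that the exact Newton direction tolerates any mismatch. So does the zeroth order truncation, which is a block coordinate descent method. Hence the first order truncation lacks a property that both ends of the series have.

Section II states the problem and Section III the algorithm. Section IV proves the positive results, Section V constructs the divergent example, and Section VI concludes.

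**Basic Notation and Notions:** A prime denotes transposition, $\mathbf 1$ is the vector of ones, and $e_j$ is a coordinate vector. Norms are Euclidean. An $n\times n$ matrix acts blockwise on a stack of $n$ vectors. The imaginary unit is $\imath$, and we identify $\mathbb C^k$ with $\mathbb R^{2k}$ through $\langle a,b\rangle=\operatorname{Re}\sum_l\bar a_lb_l$.

## II. Problem Formulation

Each of $n\ge2$ agents on a connected undirected graph holds a variable $x_i\in\mathbb R^N$. For a fixed $\alpha>0$, the agents minimize

$$F(x)=\tfrac12x'(I-W)x+\alpha\sum_if_i(x_i).\tag{1}$$

We write $x^*$ for the minimizer and $F^*=F(x^*)$. The following assumptions are in force throughout.

**Assumption 1 (Bounded Hessian).** For some $0<m\le M$, we have $mI\preceq\nabla^2f_i\preceq MI$ for all $i$.

**Assumption 2 (Lipschitz Hessian).** Each $\nabla^2f_i$ is $L$-Lipschitz.

**Assumption 3 (Consensus Matrix).** The matrix $W$ is symmetric and stochastic with $0<W_{ii}<1$. Its positive off-diagonal entries correspond exactly to the edges.

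## III. Asynchronous Network Newton Method

### A. Background on the Truncated Direction

Let $\ell_i=1-W_{ii}$ and $\Lambda=\operatorname{diag}(\ell_i)$, and let $G(x)$ be block diagonal with blocks $\nabla^2f_i(x_i)$. We write $g=\nabla F$. The Hessian of $F$ splits as $H=D-B$, where

$$D=\alpha G+2\Lambda,\qquad B=2\Lambda-(I-W).$$

Keeping two terms of $H^{-1}=D^{-1}+D^{-1}BD^{-1}+\cdots$ gives the direction $d$ of [1]:

$$u=D^{-1}g,\qquad v=g+Bu,\qquad d=-D^{-1}v.\tag{2}$$

### B. Updates with General Stepsizes

At each iteration, one agent is drawn independently of the past. Agent $i$ is drawn with probability $p_i>0$, and it then sets

$$x_i(t)=x_i(t-1)+\varepsilon_i\,d_i(x(t-1)).\tag{3}$$

The other variables are unchanged. We write $P=\operatorname{diag}(p_i)$ and call $r_i=p_i\varepsilon_i$ the *rate* of agent $i$. The scaling in [1] makes all rates equal.

For quadratic objectives, $d=-(I-(D^{-1}B)^2)(x-x^*)$, and $D^{-1}B$ is a contraction in the block maximum norm. In that case, (3) converges for all stepsizes in $(0,1]$ by the classical theory [10].

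## IV. Convergence Analysis

We first treat the truncated direction with comparable rates, and then the exact direction with arbitrary rates. In both proofs, $x^+$ is the successor of a given iterate $x$.

### A. Truncated Direction with Comparable Rates

**Theorem IV.1.** *Let $\kappa$ be the largest ratio $r_i/r_j$ between neighbors. Suppose that $\kappa<17+12\sqrt2$, or equivalently that $\gamma:=3-\frac12(\kappa^{1/2}+\kappa^{-1/2})>0$. If*

$$0<\varepsilon_i\le\frac{\gamma}{40}\cdot\frac{2\ell_i+\alpha m}{\ell_i+\alpha M}\quad\text{for all }i,$$

*then*

$$\mathbb E[F(x(t))-F^*]\le\Big(1-\frac{\gamma\alpha m\,r_{\min}}{2(2+\alpha M)}\Big)^t\big(F(x(0))-F^*\big).$$

*Proof.* Taylor's theorem gives

$$\mathbb E F(x^+)-F(x)\le-\sum_ir_iu_i'v_i+\frac12\sum_ir_i\varepsilon_i(\ell_i+\alpha M)\|d_i\|^2.\tag{4}$$

Let $R=\operatorname{diag}(r_i)$ and $y=R^{1/2}u$. We symmetrize in $i,j$, and use $2|y_i'y_j|\le\|y_i\|^2+\|y_j\|^2$ and $2\Lambda\preceq D$, to obtain

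$$\sum_ir_iu_i'v_i=y'(D+\Lambda)y+\sum_{i\ne j}W_{ij}\sqrt{r_i/r_j}\;y_i'y_j\ \ge\ y'Dy-(2-\gamma)y'\Lambda y\ \ge\ \frac\gamma2y'Dy.$$

We next bound the last sum in (4). Entrywise comparison with the normalized adjacency matrix, whose norm is one, gives
$$\|\Lambda^{-1/2}R^{1/2}BR^{-1/2}\Lambda^{-1/2}\|\le1+\sqrt\kappa.$$
Since $R^{1/2}d=-y-D^{-1}R^{1/2}BR^{-1/2}y$, it follows that

$$\sum_ir_id_i'D_id_i\le\Big(\frac{3+\sqrt\kappa}2\Big)^2y'Dy\le20\,y'Dy.$$

By the stepsize bound, the right side of (4) is therefore at most $-\frac\gamma4y'Dy$. Finally, $y'Dy\ge r_{\min}\|g\|^2/(2+\alpha M)$ and $\|g\|^2\ge2\alpha m(F(x)-F^*)$. Iterating completes the proof. ∎

**Remark 1.** The constant is sharp for descent in expectation. For two scalar agents with $f_i(x)=mx^2/2$ and $y=(1,-1)'$, the first sum in (4) equals $2\gamma\ell_1+2\alpha m$. This is negative if $\gamma<0$ and $\alpha m$ is small. Convexity then gives $\mathbb EF(x^+)>F(x)$, however small the stepsizes are.

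### B. Exact Direction with Arbitrary Rates

We now replace $F$ by a Lyapunov function that depends on the rates.

**Theorem IV.2.** *Consider (3) with $d=-H^{-1}g$. Let $\bar L>0$, suppose that $0<\varepsilon_i\le m/(M+\bar L/2)$ for all $i$, and put $C_0=Mr_{\max}/(mr_{\min})$.*

*(a) Suppose that, for all $i$ and all $x_i,y\in\mathbb R^N$,*

$$\|x_i-x_i^*\|\,\|\nabla^2f_i(y)-\nabla^2f_i(x_i)\|\le\bar L\|y-x_i\|.\tag{5}$$

*Then $\mathbb E\|x(t)-x^*\|^2\le C_0(1-r_{\min})^t\|x(0)-x^*\|^2$.*

*(b) Without (5), we have $\|x(t)-x^*\|^2=O((1-r_{\min})^t)$ with probability at least $1-C_0L^2\|x(0)-x^*\|^2/\bar L^2$.*

*Proof.* Let $\tilde x=x-x^*$ and $z_i=\nabla f_i(x_i)-\nabla f_i(x_i^*)$, and define

$$V(x)=\sum_i\tilde x_i'z_i/r_i.$$

Then $m\|\tilde x\|^2/r_{\max}\le V\le M\|\tilde x\|^2/r_{\min}$. The Newton equation can be written as $(I-W)(\tilde x+d)=-\alpha(z+Gd)$. Because $I-W\succeq0$, we have $(\tilde x+d)'(z+Gd)\le0$, that is,

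$$d'z+\tilde x'Gd\le-\tilde x'z-d'Gd.\tag{6}$$

Let $\bar G_i$ be the average of $\nabla^2f_i$ over the segment from $x_i$ to $x_i+\varepsilon_id_i$. If (5) holds at $x$, then (6) yields

$$\begin{aligned}\mathbb EV(x^+)-V(x)&=\sum_i\big(d_i'z_i+\tilde x_i'\bar G_id_i+\varepsilon_id_i'\bar G_id_i\big)\\&\le-\tilde x'z-\sum_i\big(m-\varepsilon_i(M+\bar L/2)\big)\|d_i\|^2\le-r_{\min}V(x).\end{aligned}$$

This proves (a).

By Assumption 2, (5) holds at every $x$ with $V(x)\le m\bar L^2/(L^2r_{\max})$. We stop the process when $V$ first exceeds this level. The stopped versions of $V(x(t))$ and $(1-r_{\min})^{-t}V(x(t))$ are nonnegative supermartingales. The maximal inequality for the first bounds the probability of stopping, and the second is almost surely bounded. This proves (b). ∎

## V. Divergence Analysis

We return to the direction (2), now with a stepsize common to all agents. For small stepsizes, the iterates follow the mean dynamics

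$$\dot x=Pd(x).\tag{7}$$

We construct an outward spiral that solves (7) and attracts nearby solutions. Lemma V.4 provides the network and the rotating motion. Lemmas V.5 and V.6 stabilize the phases of the agents along their spirals. Lemma V.7 builds the objective functions, and Theorem V.8 transfers the result to the algorithm.

### A. Preliminaries

**Lemma V.1** (Fisher and Fuller [15]; see also [16]). *If all leading principal minors of a real square matrix $X$ are nonzero, then there is a real diagonal matrix $\mathcal B$ such that all eigenvalues of $X\mathcal B$ are positive.*

The next two lemmas are standard (cf. [14], [18]).

**Lemma V.2.** *Let $\mathcal K$ be diagonalizable with nonnegative eigenvalues. Let $J_{11}$ be the block of a matrix $J$ on $\ker\mathcal K$, in the splitting $\ker\mathcal K\oplus\operatorname{ran}\mathcal K$. As $K\to\infty$, exactly $\dim\ker\mathcal K$ eigenvalues of $J-K\mathcal K$ tend to those of $J_{11}$. The real parts of the others tend to $-\infty$.*

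*Proof.* The eigenvalues of $J/K-\mathcal K$ tend to those of $-\mathcal K$. Moreover, $K^{-\operatorname{rank}\mathcal K}\det(\lambda I-J+K\mathcal K)$ tends to a nonzero multiple of $\det(\lambda I-J_{11})$, locally uniformly in $\lambda$. ∎

**Lemma V.3.** *Fix a compact set of initial points and $T,\varrho>0$. There is $c_1>0$ such that the following holds for all small $\varepsilon$. If the common stepsizes are deterministic and satisfy $\varepsilon(t)\le\varepsilon$, then, with probability at least $1-e^{-c_1/\varepsilon}$, every iterate $x(t)$ with $s_t:=\sum_{k\le t}\varepsilon(k)\le2T$ lies within $\varrho$ of the solution of (7) at time $s_t$.*

*Proof.* Since $\|d(x)\|=O(\|x-x^*\|)$, these iterates stay in a fixed ball, on which $d$ is Lipschitz. The iteration is Euler's method for (7) plus martingale differences of size $O(\varepsilon(t))$, and $\sum\varepsilon(t)^2\le2T\varepsilon$. The claim follows from the maximal Azuma–Hoeffding inequality and Gronwall's inequality. ∎

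### B. A Self-Sustaining Rotation

Our graph consists of $q+1$ triangles that share one agent. The shared agent is labeled $0$. For $0\le k\le q$, triangle $k$ also contains the *pair* $\{2k+1,2k+2\}$, and its three edges have weight $w_k=\delta^k/8$, where $0<\delta\le\frac12$. Thus $n=2q+3$, and Assumption 3 holds. Summing over the triangles gives

$$\tfrac12\Lambda\preceq B\preceq2\Lambda.\tag{8}$$

Let $E=\begin{pmatrix}2&-1\\-1&2\end{pmatrix}$ and $\mathbf h=(1,-\frac13,\dots,-\frac13)'$. Eliminating the pairs gives

$$B^{-1}=\frac3{2\ell_0}\mathbf h\mathbf h'+\operatorname{diag}\Big(0,\frac E{3w_0},\dots,\frac E{3w_q}\Big).$$

Since $\ell_0\ge2w_k$, every entry of $B^{-1}$ is nonzero.

We introduce parameters $\mu,\sigma\ge0$ and $\mathcal T=\operatorname{diag}(\tau_j)\succ0$, and set

$$\bar d_j=2\ell_j+\mu,\qquad\bar D=\operatorname{diag}(\bar d_j),\qquad C=B\bar D^{-1}.$$

A *mode* of frequency $\omega>0$ consists of vectors $\xi,g,v,\rho\in\mathbb C^n$ with

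$$g=(I-W+\mu I)\xi,\qquad v=-(\sigma+\imath\omega)\mathcal T\xi,\qquad v=g+C(g-\rho).\tag{9}$$

It will describe one complex coordinate of a solution $e^{(\sigma+\imath\omega)t}\xi$ of (7). The vector $\rho$ records the effect of curvature in excess of $\mu$.

Each choice of $(\omega,v)$ determines a mode, which depends continuously on $(\mu,\sigma)$. For large $\omega$ we may prescribe $\rho$ instead, and then

$$g=O(\|\rho\|/\omega),\qquad v=-C\rho+O(\|\rho\|/\omega).\tag{10}$$

In a finite *family* of modes, each mode has its own complex coordinate. The data $\xi_j,g_j,v_j,\rho_j$ of agent $j$ are then vectors with one entry per mode. We define

$$a_j=\langle\rho_j,v_j\rangle,\qquad b_j=\langle\rho_j,g_j-\rho_j\rangle.$$

Both quantities are additive over modes. To realize a family by convex functions, we will need $a_j=0$ and $b_j>0$.

The idea of the next lemma is that every pair exerts a small push at every frequency. The shared agent transmits these pushes, and at each frequency one pair responds. That pair acquires a gradient of order $q$, which is large enough to support its own pushes.

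**Lemma V.4.** *For $\mu=\sigma=0$, there are $q$, $\delta$, $\mathcal T$ and a family of modes such that*

$$0<2a_j<b_j\ \text{ for all }j,\qquad\ell_0\|v_3\|^2>4\ell_3\Big(\|v_0\|^2+\sum_ja_j\Big).\tag{11}$$

*Proof.* We use the subscript $[k]$ for pair $k$ and the subscript $\triangle$ for the agents $\{0,1,2\}$. Let $S=\operatorname{diag}(\frac{15}4,\frac{15}8)$. We take $\mathcal T=\delta^{-2k}w_kS$ on pair $k$ and $\tau_0=\frac{15}4w_0$. Mode $l$, for $0\le l\le q$, has frequency $\delta^{2l}$.

*Step 1: The limit $\delta\to0$.* Fix $l$ and $\rho$, and put $X=w_l\xi$. The first two relations in (9) become

$$g_{[k]}=\delta^{k-l}E(X_{[k]}-X_0\mathbf 1),\quad\mathbf 1'g=0,\quad v_{[k]}=-\imath\delta^{l-k}SX_{[k]},\quad v_0=-\tfrac{15}4\imath\delta^lX_0.$$

We take as unknowns $X_0$, the $g_{[k]}$ with $k\le l$, and the $v_{[k]}$ with $k>l$. All of $X$, $g$ and $v$ are linear in these $n$ unknowns, with coefficients polynomial in $\delta$. The matrix $C$ also has a limit as $\delta\to0$. Hence the third relation in (9) is a square linear system that extends continuously to $\delta=0$.

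At $\delta=0$, we have $g_{[k]}=0$ for $k>l$, $v_{[k]}=0$ for $k<l$, and $v_0=0$ if $l\ge1$. With $C_1=\frac14\begin{pmatrix}2&1\\1&2\end{pmatrix}$, the system is

$$v_{[k]}=(I+C_1)g_{[k]}-C_1\rho_{[k]}\qquad(k\ge1),\tag{12}$$

$$v_\triangle=g_\triangle+\tfrac14(I+\mathbf 1\mathbf 1')(g-\rho)_\triangle+\tfrac14\sum_{j\ge3}(g_j-\rho_j)\,e_0.\tag{13}$$

We show that it is nonsingular. Equation (12) determines $g_{[k]}$ and $v_{[k]}$ for all $k\ge1$ with $k\ne l$.

Suppose that $l\ge1$. Summing all the equations gives $\mathbf 1'v=-\mathbf 1'\rho$, which determines $\mathbf 1'v_{[l]}$. We subtract the two rows of (12) for $k=l$, and use $X_{[l]}=\imath S^{-1}v_{[l]}$, to obtain

$$(1-\imath)v_{2l+1}-(1-2\imath)v_{2l+2}=-\tfrac14(\rho_{2l+1}-\rho_{2l+2}).\tag{14}$$

These two relations determine $v_{[l]}$, and hence $g_{[l]}$ and $X_0$. Then (13) determines $g_\triangle$.

For $l=0$, (13) reads

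$$\Big(\imath\operatorname{diag}(\tfrac{15}4,S)+\tfrac54(3I-\mathbf 1\mathbf 1')\Big)X_\triangle=\tfrac14(I+\mathbf 1\mathbf 1')\rho_\triangle+\tfrac14\sum_{j\ge3}\rho_j\,e_0.\tag{15}$$

This symmetric matrix is invertible, because its imaginary part is positive definite.

In both cases $\rho=0$ forces the zero solution. Thus, for small $\delta$, every $\rho$ defines a mode, and its $g$ and $v$ converge as $\delta\to0$. Steps 2 and 3 take place at $\delta=0$.

*Step 2: The pairs $k\ge1$.* In mode $l$, we set $\rho_\triangle=0$ and $\rho_{[k]}=\mathbf 1$ for all $k\ge1$ with $k\ne l$. If $l\ge1$, we set $\rho_{[l]}=\eta$, where $\eta\in\mathbb C^2$ is chosen below, independently of $q$ and $l$.

By (12), an agent of pair $k$ has $(g_j,v_j)=(0,-\frac34)$ in modes $l<k$, and $(g_j,v_j)=(\frac37,0)$ in modes $l>k$. Together, these $q$ modes contribute an amount in $[-q,0]$ to each of $a_j$ and $b_j$.

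In mode $l=k$, the identity $\mathbf 1'v=-\mathbf 1'\rho$ gives

$$\mathbf 1'v_{[k]}=-\Theta_k-\mathbf 1'\eta,\qquad\Theta_k=2(k-1)+\tfrac12(q-k)\ge\tfrac12(q-1).$$

By (12) and (14), $v_{[k]}=\Theta_k\hat v+O(1)$ and $g_{[k]}=\Theta_k\hat g+O(1)$. The error terms depend only on $\eta$, and

$$\hat v=-\frac1{2-3\imath}\begin{pmatrix}1-2\imath\\1-\imath\end{pmatrix},\qquad\hat g=\frac4{35}\begin{pmatrix}6\hat v_1-\hat v_2\\6\hat v_2-\hat v_1\end{pmatrix}.$$

Since $\hat v_1/\hat v_2$ is not real, $\hat v_s$ and $\hat g_s$ are linearly independent over $\mathbb R$ for $s=1,2$. We choose $\eta_s$ with $\langle\eta_s,\hat v_s\rangle=3$ and $\langle\eta_s,\hat g_s\rangle=9$. For both agents of pair $k$,

$$\min\{a_j,\ b_j-2a_j\}\ge3\Theta_k-q-O(1)\ge q/2-O(1),$$

which is positive for large $q$.

*Step 3: The agents in $\triangle$.* In mode $0$, the right side of (15) is $\frac q2e_0$. By the last two rows, $X_1$ and $X_2$ are multiples of $\Sigma=X_0+X_1+X_2$, with nonzero factors of modulus at most $\frac13$. Hence $\Sigma\ne0$, and $X_0,X_1,X_2$ are all nonzero. So are the values $v_j^{(0)}$ of this mode for $j\in\triangle$.

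In mode $1$, we have $v_\triangle=0$, and (13) shows that $g_\triangle$ is a multiple of $(7,-1,-1)'$. Its entries sum to $-\mathbf 1'g_{[1]}=\frac47\Theta_1+O(1)$. For large $q$, the values $g_j^{(1)}$ of this mode are therefore nonzero for $j\in\triangle$. We now fix $q$.

For $j\in\triangle$, we change $\rho_j$ to $\lambda v_j^{(0)}$ in mode $0$ and to $\lambda\lambda_1g_j^{(1)}$ in mode $1$. Then

$$a_j=\lambda|v_j^{(0)}|^2+O(\lambda^2),\qquad b_j=\lambda\big(\langle v_j^{(0)},g_j^{(0)}\rangle+\lambda_1|g_j^{(1)}|^2\big)+O(\lambda^2).$$

Taking $\lambda_1$ large and then $\lambda>0$ small gives $0<2a_j<b_j$ for all agents.

These inequalities persist for small $\delta>0$. The last inequality in (11) also holds for small $\delta$, because $\ell_3/\ell_0\to0$ while every $a_j$ and $\|v_j\|$ has a positive limit. ∎

### C. Locking the Phases

For a family with frequencies $\omega_l$, let $A=\operatorname{diag}(\sigma+\imath\omega_l)$, acting on the vector of each agent. Given phases $\theta\in\mathbb R^n$, we put

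$$\xi_j^\theta=e^{\theta_jA}\xi_j,\qquad v_j^\theta=e^{\theta_jA}v_j,\qquad g^\theta=(I-W+\mu I)\xi^\theta,$$

and define

$$\Phi_j(\theta)=\big\langle v_j^\theta,\,[B^{-1}(v^\theta-g^\theta)-\bar D^{-1}g^\theta]_j\big\rangle,\qquad\mathcal M_{jk}=(B^{-1})_{jk}\langle v_j,v_k\rangle.\tag{16}$$

Let $\mathcal S$ be the Jacobian of $\Phi$ at $0$. Both $\mathcal M$ and $\mathcal S$ are additive over modes. By (8),

$$\tfrac12\operatorname{diag}(\|v_j\|^2/\ell_j)\preceq\mathcal M\preceq2\operatorname{diag}(\|v_j\|^2/\ell_j).\tag{17}$$

By (9), $\Phi_j(s\mathbf 1)=-e^{2\sigma s}a_j/\bar d_j$, so $\mathcal S\mathbf 1=0$ when all $a_j$ vanish. In Lemma V.7, the linearized phase dynamics will turn out to be $\mathcal M\dot\theta=-\mathcal S\theta$.

We call $(\mathcal M,\mathcal S)$ *locked* if $\mathcal M\succ0$, $\mathcal S\mathbf 1=0$, and all eigenvalues of $\mathcal M^{-1}\mathcal S$ on $\mathbb R^n/\mathbb R\mathbf 1$ have positive real part.

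**Lemma V.5.** *Let $\mathcal M\succ0$ and $\mathcal S\mathbf 1=0$. Suppose that the diagonal of $Y=\mathcal M^{-1}$ is not constant. Then $(\mathcal M,\mathcal S)$ becomes locked when a suitable real combination of the matrices $(e_j+e_k)(e_j-e_k)'$ is added to $\mathcal S$.*

*Proof.* We relabel the indices as $1,\dots,n$ so that $Y_{11}\ne Y_{22}$. Let $Y_k$ be the leading $k\times k$ block of $Y$. We first choose signs $s_k$, starting from $s_1=1$ and $s_2=-1$, such that

$$\Delta_k:=(s_1,\dots,s_k)\,Y_k^{-1}\mathbf 1\ne0\qquad(2\le k\le n).$$

We have $\Delta_2=(Y_{22}-Y_{11})/\det Y_2\ne0$. For $k\ge3$, if the last entry of $Y_k^{-1}\mathbf 1$ is nonzero, then one of the two signs works. Otherwise, the remaining entries form $Y_{k-1}^{-1}\mathbf 1$, and $\Delta_k=\Delta_{k-1}$.

We form a tree by joining each $k\ge2$ to the index $\pi(k)\in\{1,2\}$ of opposite sign. Let $U_\pm$ have the columns $e_k\pm e_{\pi(k)}$, for $k=2,\dots,n$.

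Suppose that the leading block of $U_-'YU_+$ of order $k-1$ were singular. Then some nonzero combination $z\in\mathbb R^k$ of the first $k-1$ columns of $U_+$ would make $Y_kz$ a constant vector. Thus $z$ would be a nonzero multiple of $Y_k^{-1}\mathbf 1$. But $z$ is orthogonal to $(s_1,\dots,s_k)'$, which contradicts $\Delta_k\ne0$.

Lemma V.1 now gives a diagonal $\mathcal B$ such that $U_-'YU_+\mathcal B$ has positive eigenvalues. This matrix represents $YU_+\mathcal BU_-'$ on the quotient, in the coordinates $U_-'\theta$. Adding a large positive multiple of $U_+\mathcal BU_-'$ to $\mathcal S$ completes the proof. ∎

**Lemma V.6.** *There are $\mu,\sigma>0$ and a family of modes such that $a_j=0$ and $b_j>0$ for all $j$, and $(\mathcal M,\mathcal S)$ is locked.*

*Proof.* We start from Lemma V.4 and make $\mu$ and $\sigma$ slightly positive, keeping each $(\omega,v)$ fixed.

For each $j$, we add a *balancing mode* with a large frequency $\omega_*$ and $\rho=\sqrt{\lambda_j}\,e_j$. This mode does not change $a_k$ or $b_k$ for $k\ne j$. By (10), it lowers $a_j$ by $\lambda_j(\frac12+o(1))$ and $b_j$ by $\lambda_j(1+o(1))$, as $\mu,\sigma\to0$ and $\omega_*\to\infty$. Both changes are exactly linear in $\lambda_j$. A choice $\lambda_j=2a_j+o(1)>0$ therefore makes $a_j$ zero, and it leaves $b_j$ positive by (11).

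The entries of $C$ are at most $\frac12$, so the balancing modes increase $\|v_0\|^2$ by less than the original $\sum_ja_j$. By (11), we then have $\ell_0/\|v_0\|^2>4\ell_3/\|v_3\|^2$. By (17), $\mathcal M\succ0$ and $(\mathcal M^{-1})_{00}>(\mathcal M^{-1})_{33}$. We fix $\mu$, $\sigma$ and $\omega_*$, and apply Lemma V.5.

It remains to produce the combination given by that lemma. For $j\ne k$ and $\beta>0$, consider the mode of frequency $\omega$ with

$$v=\sqrt{\beta/\omega}\,(e_j\pm\imath e_k).$$

As $\omega\to\infty$, this mode has $\rho=O(\omega^{-1/2})$ and $\xi,g=O(\omega^{-3/2})$. It therefore contributes $O(1/\omega)$ to $a$, $b$ and $\mathcal M$. Its contribution to each of $\Phi_j$ and $\Phi_k$ is

$$\pm(B^{-1})_{jk}\frac\beta\omega e^{\sigma(\theta_j+\theta_k)}\sin\big(\omega(\theta_j-\theta_k)\big),$$

up to terms whose gradient at $0$ is $O(1/\omega)$. It contributes nothing to the other components of $\Phi$. Hence its contribution to $\mathcal S$ tends to

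$$\pm\beta(B^{-1})_{jk}(e_j+e_k)(e_j-e_k)'.$$

Since $(B^{-1})_{jk}\ne0$, we obtain each required term in this way. We then restore $a=0$ by changing the $\lambda_j$ by $O(1/\omega)$, which makes $\mathcal S\mathbf 1=0$ hold exactly. For large $\omega$, the remaining conclusions follow by continuity. ∎

### D. Construction of the Local Objective Functions

We fix the family from Lemma V.6, and let $N$ be twice its number of modes. Multiplying $\mathcal T$ by a positive constant and dividing $A$ by the same constant preserves (9) and the locking property. We may therefore assume that the numbers

$$p_j=\bar d_j/\tau_j$$

sum to one. They are our activation probabilities. Let $\mathcal O=\{x:\|x_j\|>\|\xi_j\|/4\text{ for all }j\}$.

**Lemma V.7.** *There are $C^\infty$ functions $f_j$, satisfying Assumptions 1 and 2 and satisfying (5) for some $\bar L$, such that $x^*=0$ and the following hold.*

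*(a) We have $d(e^{sA}x)=e^{sA}d(x)$ whenever $x$ and $e^{sA}x$ lie in $\mathcal O$.*

*(b) The field $h(x)=Pd(x)-Ax$ vanishes at $\xi$.*

*(c) The Jacobian of $h$ at $\xi$ has a simple eigenvalue $0$, with eigenvector $A\xi$. All its other eigenvalues have negative real part.*

*Proof.* *Step 1: Definition.* Let $u_j=(g_j-\rho_j)/\bar d_j$ and $\Gamma_j=\rho_j\rho_j'/\langle\rho_j,u_j\rangle$, a real $N\times N$ matrix. Since $a_j=0$ and $b_j>0$,

$$\Gamma_j\succeq0,\qquad\Gamma_ju_j=\rho_j\ne0,\qquad\Gamma_jv_j=0.\tag{18}$$

For nonzero $x\in\mathbb R^N$, we define

$$s_j(x)=\sigma^{-1}\log(\|x\|/\|\xi_j\|),\qquad y_j(x)=e^{-s_j(x)A}x-\xi_j.$$

The map $y_j$ is invariant under $x\mapsto e^{sA}x$ and vanishes on the spiral through $\xi_j$. Its derivative $Q_j$ at $\xi_j$ is the projection onto $\xi_j^\perp$ along $A\xi_j=-v_j/\tau_j$. By (18), $Q_j'\Gamma_jQ_j=\Gamma_j$ and $\nu_j:=Q_ju_j\ne0$.

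Fix a smooth $\zeta_*:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. Let $\zeta(y)=\zeta_*(\lambda\log(\|y\|/\lambda))$ for a small $\lambda>0$. This cutoff equals one near $0$, vanishes for $\|y\|\ge\lambda$, and satisfies $\|y\|\|\nabla\zeta\|+\|y\|^2\|\nabla^2\zeta\|=O(\lambda)$. For a gain $K>0$, we put

$$\psi_j(y)=\tfrac12\zeta(y)\big(y'\Gamma_jy-K\langle\nu_j,y\rangle\|y\|^2\big),\qquad\chi_j(x)=\frac{\|x\|^2}{\|\xi_j\|^2}\psi_j(y_j(x)),$$

$$\alpha f_j(x)=\tfrac\mu2\|x\|^2+\zeta_j(x)\chi_j(x).$$

Here $\zeta_j$ is a fixed smooth function with values in $[0,1]$, which vanishes near the origin and equals one for $\|x\|\ge\|\xi_j\|/4$. We choose $K$ in Step 4 and $\lambda$ afterwards. This order is allowed, because the derivatives of $f_j$ at $\xi_j$ do not depend on $\lambda$.

*Step 2: Regularity.* For fixed $K$, we have $\psi_j=O(\lambda^2)$, $\nabla\psi_j=O(\lambda)$ and $\nabla^2\psi_j=\zeta\Gamma_j+O(\lambda)$, uniformly. The chain rule gives $\nabla^2\chi_j\succeq-O(\lambda)I$ on the sphere $\|x\|=\|\xi_j\|$.

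We have $\chi_j(e^{sA}x)=e^{2\sigma s}\chi_j(x)$, and $e^{-\sigma s}e^{sA}$ is orthogonal. The Hessians of $\chi_j$ along an orbit are therefore orthogonally conjugate, and $\nabla\chi_j(e^{sA}x)=e^{sA}\nabla\chi_j(x)$. This proves (a), and it extends the Hessian bounds to all $x\ne0$.

The derivatives of $\zeta_j$ add only $O(\lambda)$ to the Hessian. For small $\lambda$, the Hessian of $\alpha f_j$ is thus bounded, and it is at least $\frac\mu2I$. Since $\nabla f_j(0)=0$, we have $x^*=0$.

The same symmetry gives $\|\nabla^3f_j(x)\|=O(1/(1+\|x\|))$. This implies Assumption 2, and it implies (5) when $\|y-x_j\|\le\|x_j\|/2$. In the remaining case, (5) follows from the bound on the Hessian.

*Step 3: The spiral.* At $\xi$, the gradient of $F$ is the vector $g$ of (9), and $D_j=\bar d_jI+\Gamma_j$. By (18), $Du=g$ and $Dv=\bar Dv$, and by (9), $v=g+Bu$. Hence

$$Pd(\xi)=-P\bar D^{-1}v=-\mathcal T^{-1}v=A\xi,$$

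which is (b). By (a), $h$ also vanishes at $e^{sA}\xi$ for small $s$. Its Jacobian $J_K$ at $\xi$ therefore annihilates $A\xi$.

*Step 4: Stability.* Let a dot denote the derivative at $\xi$ in a direction $z$. From (2),

$$\dot u=D^{-1}(Hz-\dot Du),\qquad\dot d=-D^{-1}(Hz+B\dot u+\dot Dd).$$

The gain enters only through $\dot D$, by way of the cubic term $-\frac K2\langle\nu_j,Q_jz_j\rangle\|Q_jz_j\|^2$ of $\chi_j$. This term contributes nothing to $\dot Dd$, since $Q_jd_j=0$. It contributes $-K\Pi z$ to $\dot Du$, where $\Pi$ is block diagonal with

$$\Pi_j=Q_j'\big(\|\nu_j\|^2I+2\nu_j\nu_j'\big)Q_j\succeq0,\qquad\ker\Pi_j=\mathbb Rv_j.$$

Consequently,

$$J_K=J_0-K\mathcal K,\qquad\mathcal K=PD^{-1}BD^{-1}\Pi.$$

The matrix $\mathcal K$ is similar to the product of $D^{-1}BD^{-1}\succ0$ and $\Pi P\succeq0$. It is therefore diagonalizable with nonnegative eigenvalues. Its kernel is the range of the map $Z\theta=(\theta_jA\xi_j)_j$. We define

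$$\Psi z=\big(\langle v_j,[B^{-1}DP^{-1}z]_j\rangle\big)_j.$$

From $D_jv_j=\bar d_jv_j$ and $\Pi_jv_j=0$, we obtain $\Psi\mathcal K=0$ and $\Psi Z=-\mathcal M$. In particular, $\ker\Psi=\operatorname{ran}\mathcal K$.

We next compute $\Psi J_0Z$. At the point $\xi^\theta$, the gradient of $F$ is $g^\theta$, and $D_jv_j^\theta=\bar d_jv_j^\theta$. Hence $DP^{-1}h=v^\theta-g^\theta-BD^{-1}g^\theta$ at that point, and

$$\big\langle v_j^\theta,[B^{-1}D(\xi^\theta)P^{-1}h(\xi^\theta)]_j\big\rangle=\Phi_j(\theta).$$

We differentiate at $\theta=0$ and use $h(\xi)=0$ to get $\Psi J_0Z=\Psi J_KZ=\mathcal S$. The block of $J_0$ on $\ker\mathcal K$ is thus

$$(\Psi Z)^{-1}\Psi J_0Z=-\mathcal M^{-1}\mathcal S.$$

By Lemma V.2 and the locking property, all eigenvalues of $J_K$ but one have negative real part when $K$ is large. The remaining one is zero by Step 3. ∎

### E. Divergence of the Algorithm

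**Theorem V.8.** *For every $\alpha>0$, there are an instance of (1) satisfying Assumptions 1–3 and (5), fixed probabilities $p_i>0$, and a constant $c>0$ such that the following hold for (2)–(3), from every initial point in a neighborhood of the origin.*

*(a) For every sufficiently small common stepsize $\varepsilon$,*

$$\mathbb E\|x(t)-x^*\|\ge c\,e^{c\varepsilon t}\qquad\text{for all }t\ge0.$$

*Moreover, with probability at least $1-e^{-c/\varepsilon}$, we have $\|x(t)-x^*\|\ge c\,e^{c\varepsilon t}$ for all $t\le e^{c/\varepsilon}$.*

*(b) For the common stepsizes $\varepsilon t^{-\vartheta}$, with $0<\vartheta\le1$ fixed, the probability that $\|x(t)\|\to\infty$ tends to one as $\varepsilon\to0$.*

*Proof.* We take the instance of Lemma V.7, and translate it at the end. We write a solution of (7) as $x=e^{sA}\hat x$ with $\|\hat x\|=\|\xi\|$. For $s\ge0$ and $\hat x$ near $\xi$, Lemma V.7(a) gives

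$$\dot{\hat x}=h(\hat x)-(\dot s-1)A\hat x.$$

This is the projection of $h$ onto the tangent space of the sphere, along $A\hat x$. It vanishes at $\xi$, where $\dot s=1$. Its linearization there is the map induced by $J_K$ modulo $A\xi$. By Lemma V.7(c), $\xi$ is asymptotically stable for this field.

Hence there are a small closed spherical cap $\mathcal U$ centered at $\xi$ and a time $T$ such that every solution of (7) starting in $\mathcal U$ has two properties. It satisfies $\|x_j\|\ge\|\xi_j\|/2$ at all times. From time $T$ on, $\|x\|\ge4\|\xi\|$ and $\hat x$ lies in the cap of half the radius.

Let $\mathcal C=\bigcup_{s\ge0}e^{sA}\mathcal U$. We divide the iterations into blocks, ending each block as soon as its stepsizes sum to at least $T$. A block that starts in $\mathcal C$ is *successful* if it ends in $\mathcal C$ with at least twice its initial norm, and never falls below a quarter of that norm.

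Consider a block that starts in $\mathcal U$ and has stepsizes at most $\varepsilon$. By Lemma V.3 with a small $\varrho$, it is successful and stays in $\mathcal O$ with probability at least $1-e^{-c_1/\varepsilon}$. By Lemma V.7(a), applying $e^{sA}$ with $s\ge0$ to such a path gives another path of the algorithm, with the same activations. The bound therefore holds from every point of $\mathcal C$.

With a constant stepsize, each block has at most $2T/\varepsilon$ iterations. The first $k+1$ blocks are all successful with probability at least $(1-e^{-c_1/\varepsilon})^{k+1}$. On that event, the norm is at least $2^k\|\xi\|/4$ throughout the last of them. For small $\varepsilon$, we have $2(1-e^{-c_1/\varepsilon})\ge\frac32$, which gives the bound on the expectation. A union bound gives the rest of (a).

In (b), the stepsizes in block $k$ are at most $\varepsilon k^{-\vartheta}$. The probability that some block fails is at most $\sum_{k\ge1}e^{-c_1k^\vartheta/\varepsilon}$, which tends to zero with $\varepsilon$.

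Finally, let $z$ be an interior point of $\mathcal C$. We replace $f_j(x_j)$ by $f_j(x_j+z_j)+\alpha^{-1}[(I-W)z]_j'x_j$. This changes $F(x)$ into $F(x+z)$ up to a constant, so it moves $z$ to the origin and preserves all the assumptions. ∎

**Remark 2.** The origin is the initial point prescribed in [1]. On the same instance and with the same probabilities, either of two changes restores linear convergence in expectation from every initial point, for small $\varepsilon$. One is to scale the stepsizes (Theorem IV.1). The other is to keep the common stepsize and use the exact Newton direction (Theorem IV.2(a)).

**Remark 3.** The example needs a large dimension and widely separated probabilities, and we have not optimized either. It says nothing about scalar variables. For a constant stepsize, we make no claim about almost sure behavior beyond the exponentially long interval in part (a).

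## VI. Conclusion

The inverse probability scaling in asynchronous network Newton cannot be removed in general. Without it, the method can diverge on a strongly convex problem, however small the stepsize. The scaling only has to be correct to within a factor of about 34 between neighbors, and the exact Newton direction does not need it. Questions left open include the largest mismatch under which convergence, rather than descent, is guaranteed, and whether the same failure occurs for every finite truncation of higher order.
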